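\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{microtype}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\Af}{\mathfrak{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Zf}{\mathbf{Z}}
\newcommand{\Ff}{\mathbf{F}}
\newcommand{\dom}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thrm}{Theorem}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{lmm}[thrm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{xmpl}[thrm]{Example}
\newtheorem{assumption}[thrm]{Assumption}
\theoremstyle{remark}
\newtheorem{rmrk}[thrm]{Remark}

\begin{document}

\title[Failure of BIBO stability at power ports]{Failure of BIBO stability at the power ports of higher-order port-Hamiltonian systems}
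\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a linear port-Hamiltonian system of order at least two on a bounded interval, with invertible leading coefficient, is never bounded-input bounded-output (BIBO) stable if its input and output determine the power crossing the boundary. This holds for every bounded, coercive, measurable Hamiltonian and every bounded damping. The proof rests on a theorem about large Fourier coefficients of measures. For systems with compact resolvent, finitely many boundary ports and no interior losses, we show that BIBO stability forces a linear Weyl law with bounded remainder for the modes seen by the ports, and for one port we obtain a spectral characterisation. We also prove that the wave equation in dimension at least two, with collocated $L^2$ boundary ports, is not BIBO stable. Finally, a first-order system with smooth Hamiltonian disproves two conjectures of Schwenninger and Wierzba.
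\end{abstract}

\maketitle

\section{Introduction}
Strings, transmission lines, Euler--Bernoulli beams and the Schr\"odinger and Airy equations can all be written as
\begin{equation*}
\frac{\partial x}{\partial t}=\sum_{k=0}^N P_k\frac{\partial^k}{\partial\xi^k}(\Ham x)
\end{equation*}
on an interval, with control and observation at the endpoints. Such \emph{port-Hamiltonian systems of order $N$} have a common $L^2$ theory, which covers semigroup generation \cite{LZM,JZ}, stabilisation \cite{AJ} and, for $N\le2$, well-posedness \cite{JZ,EJZ}. For $N=1$, exponential stability has recently been characterised in the dissipative case without any regularity of $\Ham$ \cite{KW}.

Some control designs, among them funnel control \cite{BPS}, need an estimate $\|y\|_{L^\infty}\le c\|u\|_{L^\infty}$ between input and output. This property, called \emph{BIBO stability}, is not a consequence of an energy balance. With finitely many inputs and outputs it holds exactly when the impulse response is a finite measure \cite{SWZ}. Its relation to exponential stability for general system nodes is studied in \cite{SWZ,AW}.

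Schwenninger and Wierzba \cite{SW} took up the question of which port-Hamiltonian systems are BIBO stable. They gave sufficient conditions for first-order systems that decouple into transport equations, such as a homogeneous string with a boundary damper. Related measure estimates for strings with coefficients of bounded variation appear in \cite{BIZ}. In \cite[Sec.~5]{SW} it is conjectured that strictly dissipative boundary conditions, or exponential stability, imply BIBO stability for $N=1$. Systems of higher order and of higher spatial dimension are proposed there as the next cases to treat.

We show that BIBO stability is far more restrictive than the $L^2$ theory suggests.
\begin{enumerate}
\item Let $N\ge2$, let $P_N$ be invertible, and let $u$ and $y$ determine the power crossing the boundary. Then the $L^\infty$ estimate fails on every time interval, for every bounded, coercive, measurable $\Ham$ and every $P_0\in L^\infty$ (Theorem~\ref{thm:main}). The condition on $u$ and $y$ is automatic for a full set of inputs and outputs as in \cite{SW}. Thus the higher-order analogue of the class in \cite{SW} has no BIBO stable member.
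\item Consider any system with compact resolvent, finitely many boundary ports and no interior losses. If it is BIBO stable, then there is $\tau>0$ such that every bounded interval $I$ contains $\tau|I|/2\pi+O(1)$ eigenfrequencies seen by the ports (Theorem~\ref{thm:weyl}). This is the counting law of a transport equation on an interval. For one port we obtain a necessary and sufficient condition (Theorem~\ref{thm:trace}).
\item The wave equation on a bounded Lipschitz domain in dimension $d\ge2$, with force input and velocity output in $L^2$ of an open part of the boundary, is not BIBO stable. Measurable uniformly elliptic coefficients and bounded damping are allowed (Theorem~\ref{thm:wave}).
\item For $N=1$ there is an exponentially stable system with a $C^\infty$ Hamiltonian and strictly dissipative boundary conditions that is not BIBO stable (Theorem~\ref{thm:smooth}). Both conjectures just mentioned are therefore false as stated.
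\end{enumerate}

For Cauchy problems with constant coefficients, the failure of $L^\infty$ estimates for dispersive and multidimensional waves is classical \cite{Ho,Li}. The simplest cases of (1) can likewise be read off from explicit impulse responses such as $\sum_k e^{ik^2t}$, which is not a measure by the F.~and M.~Riesz theorem. For measurable $\Ham$, however, neither gaps between eigenfrequencies nor asymptotics of eigenfunctions are at hand. We use only an upper bound on the number of eigenfrequencies. The main tool is Theorem~\ref{thm:fourier}: if all superlevel sets of the Fourier coefficients of a measure grow like $O(T^\alpha)$, where $0<\alpha<1$, then they grow like $o(T^\alpha)$. To our knowledge this is new. Its proof starts from the known additive structure of large Fourier coefficients, see \cite[Ch.~4]{TV} and \cite{HL}. It is related in spirit to the use of additive combinatorics for idempotent measures \cite{GS} and to bounds on the additive energy of regular sets \cite{DZ,CT}. Result (2) is an application of Taylor's description of the invertible measures on the line \cite{Ta}.

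Section~\ref{sec:class} introduces the systems. Sections~\ref{sec:higher} to~\ref{sec:first} prove the four results in the order above and are independent of each other.

\subsection{Notation}
All spaces are complex; real systems are covered by complexification. Inner products are linear in the first argument. We write $\C_\alpha=\{s\in\C\mid\re s>\alpha\}$, $\mathbf 1$ for an identity matrix and $\delta$ for the unit mass at $0$. The symbol $|\cdot|$ denotes the Euclidean norm, the cardinality of a finite set or the length of an interval. We write $f\lesssim g$ if $f\le Cg$ with a constant independent of the running variables, and $f\asymp g$ if also $g\lesssim f$.

The Fourier transform is $\hat\mu(\omega)=\int e^{-i\omega t}\dd\mu(t)$, and $\tilde\mu(t)=\overline{\mu(-t)}$ has Fourier transform $\overline{\hat\mu}$. The algebra of Laplace transforms of finite complex measures on $[0,\infty)$ is denoted by $\mathcal{LM}$. For matrices, membership is meant entrywise.

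\section{A class of port-Hamiltonian boundary control systems}\label{sec:class}
We consider systems
\begin{equation}\label{eq:phs}
\begin{gathered}
\frac{\partial x}{\partial t}=\sum_{k=1}^NP_k\frac{\partial^k}{\partial\xi^k}(\Ham x)+P_0(\xi)\Ham x,\qquad \xi\in[a,b],\ t\ge0,\\
u=\widetilde W_Bx_\partial,\qquad y=\widetilde W_Cx_\partial,\qquad 0=\widetilde W_0x_\partial .
\end{gathered}
\end{equation}
Here $x$ takes values in $\C^n$, and $x_\partial\in\C^{2nN}$ collects the derivatives of $\Ham x$ of orders $0,\dots,N-1$ at $b$ and at $a$. Throughout, the constant matrices $P_1,\dots,P_N$ satisfy $P_k^*=(-1)^{k+1}P_k$, and $P_N$ is invertible. The functions $P_0$ and $\Ham$ belong to $L^\infty([a,b],\C^{n\times n})$, and $\Ham$ is Hermitian and uniformly positive definite.

The state space is $X=L^2([a,b],\C^n)$ with $\ip xz=\int_a^bz^*\Ham x\dd\xi$. Let $\Af_{\max}x=\sum_{k=1}^NP_k(\Ham x)^{(k)}$ for $\Ham x\in H^N$. Its graph norm is equivalent to $\|\Ham x\|_{H^N}$. Integration by parts gives
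\begin{equation}\label{eq:parts}
\ip{\Af_{\max}x}{z}+\ip{x}{\Af_{\max}z}=\ip{Qx_\partial}{z_\partial},\qquad Q=\diag(Q_0,-Q_0),
\end{equation}
where $Q_0$ is Hermitian and invertible \cite{LZM}. In particular $Q$ has signature $(nN,nN)$.

\begin{assumption}\label{ass:phs}
\begin{enumerate}
\item For some $1\le m\le nN$, the matrices $\widetilde W_B$ and $\widetilde W_C$ have $m$ rows each and $\widetilde W_0$ has $nN-m$ rows. These $nN+m$ rows are linearly independent.
\item Input and output determine the boundary power: with $\widetilde W=\left[\begin{smallmatrix}\widetilde W_B\\ \widetilde W_C\end{smallmatrix}\right]$, there is a Hermitian matrix $J$ such that $\ip{Qq}{q}=\ip{J\widetilde Wq}{\widetilde Wq}$ for all $q\in\ker\widetilde W_0$.
\item The restriction of $\Af_{\max}+P_0\Ham$ to $\{\widetilde W_Bx_\partial=0,\ \widetilde W_0x_\partial=0\}$ generates a $C_0$-semigroup.
\end{enumerate}
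\end{assumption}

\begin{rmrk}
If $m=nN$, then $\widetilde W$ is invertible and (2) is automatic. For $N=1$ and $m=n$ we recover the class of \cite{SW}. For smaller $m$, condition (2) holds for the usual impedance and scattering ports when the remaining boundary conditions are conservative. It is preserved by static output feedback. No sign condition is imposed on $P_0$.
\end{rmrk}

\subsection{An abstract formulation}
Most of our arguments apply to systems
\begin{equation}\label{eq:abs}
\dot x=(\Af+P)x,\qquad u=W_B\Gamma x,\qquad y=W_C\Gamma x
\end{equation}
on an arbitrary Hilbert space $X$, subject to the following conditions.

\begin{assumption}\label{ass:abs}
\begin{enumerate}
\item $\Af$ is closed and densely defined, and $\dom(\Af)$ with the graph norm embeds compactly into $X$. The operator $P$ is bounded on $X$.
\item $\Gamma=\left[\begin{smallmatrix}\Gamma_0\\ \Gamma_1\end{smallmatrix}\right]:\dom(\Af)\to\C^m\times\C^m$, with $m\ge1$, is linear and surjective, $\Af^*=-\Af|_{\ker\Gamma}$, and
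\begin{equation}\label{eq:green}
\ip{\Af x}{z}+\ip{x}{\Af z}=\ip{\Gamma_0x}{\Gamma_1z}+\ip{\Gamma_1x}{\Gamma_0z},\qquad x,z\in\dom(\Af).
\end{equation}
\item $W_B,W_C\in\C^{m\times2m}$, the matrix $W=\left[\begin{smallmatrix}W_B\\ W_C\end{smallmatrix}\right]$ is invertible, and $A=(\Af+P)|_{\ker W_B\Gamma}$ generates a $C_0$-semigroup.
\end{enumerate}
\end{assumption}

\begin{lmm}\label{lem:reduction}
A system \eqref{eq:phs} satisfying Assumption~\ref{ass:phs} has the form \eqref{eq:abs} and satisfies Assumption~\ref{ass:abs}, with $P=P_0\Ham$ and $\Af$ the restriction of $\Af_{\max}$ to $\{\widetilde W_0x_\partial=0\}$. Moreover, $\Gamma x$ depends only on $x_\partial$.
\end{lmm}
\begin{proof}
The spaces $E=\ker\widetilde W_0$ and $E_0=E\cap\ker\widetilde W$ have dimensions $nN+m$ and $nN-m$. By polarisation, $E_0$ lies in the $Q$-orthogonal complement of $E$, and by counting dimensions it equals that complement. The space $E$ meets each of the positive and negative spectral subspaces of $Q$ in dimension at least $m$. Hence $J$ has signature $(m,m)$, and $W^*JW=\left[\begin{smallmatrix}0&\mathbf 1\\ \mathbf 1&0\end{smallmatrix}\right]$ for some invertible $W$. The map $\Gamma x=W^{-1}\widetilde Wx_\partial$ is surjective and satisfies \eqref{eq:green}.

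If $z\in\dom(\Af^*)$, testing against $\Ham^{-1}C_c^\infty$ shows that $\Ham z\in H^N$ and $\Af^*z=-\Af_{\max}z$. By \eqref{eq:parts}, $\dom(\Af^*)$ is then given by the condition $z_\partial\in E_0$, so it equals $\ker\Gamma$. Compactness follows from Rellich's embedding theorem.
\end{proof}

Assumption~\ref{ass:abs}(2) says that $\Gamma$ is a boundary triple. Hence $\Gamma$ is bounded in the graph norm and $A_0=\Af|_{\ker\Gamma_0}$ is skew-adjoint \cite[Sec.~2.1]{BHS}. Choose an orthonormal basis $(e_k)$ of $X$ with
\[
A_0e_k=i\omega_ke_k,\qquad\text{and put}\qquad\gamma_k=\Gamma_1e_k\in\C^m.
\]
Eigenvector expansions converge in the graph norm on $\dom(A_0)$, so
\begin{equation}\label{eq:expand}
\Gamma_1x=\sum_k\ip{x}{e_k}\gamma_k,\qquad x\in\dom(A_0).
\end{equation}
For $s\in\rho(A_0)$ and $v\in\C^m$, the problem $\Af x=sx$, $\Gamma_0x=v$ has a unique solution. Taking $z=e_k$ in \eqref{eq:green} shows that it is
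\begin{equation}\label{eq:modal}
x=\sum_k\frac{\ip{v}{\gamma_k}}{s-i\omega_k}\,e_k .
\end{equation}

\subsection{BIBO stability}
The transfer function of \eqref{eq:abs} is given for $s\in\rho(A)$ by $\G(s)u_0=W_C\Gamma x$, where $(\Af+P)x=sx$ and $W_B\Gamma x=u_0$. If $B$ is a right inverse of $W_B\Gamma$, then $x=Bu_0+(s-A)^{-1}(\Af+P-s)Bu_0$. So $\G$ is holomorphic and polynomially bounded on every half-plane on which the resolvent of $A$ is bounded.

More generally, let $U$ be a Hilbert space, and let $\G$ be a holomorphic, polynomially bounded function on a right half-plane whose values are bounded operators on $U$. For large $l$, the function $s^{-l}\G(s)$ is the Laplace transform of a continuous, exponentially bounded function $g_0$ that vanishes on $(-\infty,0]$. The distribution $g=g_0^{(l)}$ is the \emph{impulse response}. With zero initial state, an input $u\in C_c^\infty((0,\infty),U)$ produces the output $y=g*u$.

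\begin{dfntn}
The system is \emph{BIBO stable} if there is $c>0$ such that
\begin{equation}\label{eq:bibo}
\|y\|_{L^\infty([0,t_0],U)}\le c\,\|u\|_{L^\infty([0,t_0],U)},\qquad u\in C_c^\infty((0,\infty),U),
\end{equation}
for all $t_0>0$. It is \emph{locally BIBO stable} if \eqref{eq:bibo} holds for some $c>0$ and some $t_0>0$.
\end{dfntn}

Let $U=\C^m$. Then BIBO stability is equivalent to $\G\in\mathcal{LM}$ \cite[Thm.~3.4]{SWZ}. If \eqref{eq:bibo} holds for one $t_0$, then $g$ is a finite measure on $(-\infty,t_0)$. This follows from the Riesz representation theorem, because $y(t_0)$ is the value of $g$ on the test function $u(t_0-\cdot)$.

\section{An approach to higher-order systems via large Fourier coefficients}\label{sec:higher}
A system of order $N$ has $O(T^{1/N})$ modes with frequency at most $T$. We show that local BIBO stability would force their boundary values to be small on average, and that this contradicts the scaling of traces in $H^N$.

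\subsection{Large Fourier coefficients of a measure}
The notation in this subsection is local. For $H\subset\Z$ we write $lH=H+\dots+H$ with $l$ summands. The first lemma combines three standard results.

\begin{lmm}\label{lem:bsg}
For every $\kappa>0$ there is $K\ge1$ with the following property. If $A\subset\Z$ is finite and nonempty and $a_1-a_2=a_3-a_4$ has at least $\kappa|A|^3$ solutions in $A$, then there is $B\subset A$ with
\[
|B|\ge|A|/K\qquad\text{and}\qquad|l(B-B)|\le Kl^K|B|\quad\text{for all }l\ge1.
\]
\end{lmm}
\begin{proof}
The Balog--Szemer\'edi--Gowers theorem \cite[Sec.~2.5]{TV} gives $B\subset A$ with $|B|\ge|A|/K_0$ and $|B-B|\le K_0|B|$, where $K_0$ depends only on $\kappa$. The Pl\"unnecke--Ruzsa inequality \cite[Sec.~6.5]{TV} gives $|3B-2B|\le K_0^5|B|$. We finish with Ruzsa's covering argument. Put $H=B-B$, and let $Y\subset2H$ be maximal such that the sets $y+B$, $y\in Y$, are disjoint. Then $|Y|\le K_0^5$ and $2H\subset Y+H$. Hence $lH\subset(l-1)Y+H$ and $|lH|\le l^{|Y|}|H|$.
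\end{proof}

\begin{thrm}\label{thm:fourier}
Let $0<\alpha<1$, let $\mu$ be a finite complex measure on $\R$, and put
\[
L_\varepsilon(T)=\{n\in\Z\mid |n|\le T,\ |\hat\mu(n)|\ge\varepsilon\}.
\]
If $|L_\varepsilon(T)|=O(T^\alpha)$ as $T\to\infty$ for every $\varepsilon>0$, then $|L_\varepsilon(T)|=o(T^\alpha)$ for every $\varepsilon>0$.
\end{thrm}
\begin{proof}
We push $\mu$ forward to $\R/2\pi\Z$ and may assume that $\sigma=|\mu|$ is a probability measure there. Suppose that $|L_\varepsilon(T_j)|\gtrsim T_j^\alpha$ for some $\varepsilon\in(0,1]$ and some increasing sequence $T_j\to\infty$. Put
\[
\eta=\varepsilon^4/4,\qquad L=\{n\in\Z\mid|\hat\mu(n)|\ge\varepsilon\},\qquad S=\{n\in\Z\mid|\hat\sigma(n)|\ge\eta\}.
\]
All constants below are independent of the indices $i,j$ and remain valid when we pass to subsequences.

\emph{Step 1: $S$ is sparse.} Write $\mathrm d\sigma=\phi\dd\mu$ with $|\phi|=1$. Choose a trigonometric polynomial $\sum_l\phi_le^{ilt}$ within $\eta/2$ of $\phi$ in $L^1(\sigma)$. Then $|\hat\sigma(n)-\sum_l\phi_l\hat\mu(n-l)|\le\eta/2$ for all $n$. So $S$ is covered by finitely many translates of the set where $|\hat\mu|\ge\eta/(2\sum_l|\phi_l|)$, and
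\begin{equation}\label{eq:S}
|S\cap[-T,T]|\lesssim T^\alpha,\qquad T\ge1.
\end{equation}

\emph{Step 2: structure at one scale.} For a finite nonempty set $B\subset L$ let
\[
p_B(t)=\frac1{|B|}\sum_{n\in B}\frac{|\hat\mu(n)|}{\hat\mu(n)}\,e^{-int}.
\]
Then $|p_B|\le1$ and $\int p_B\dd\mu\ge\varepsilon$. Therefore
\begin{equation}\label{eq:pB}
2\eta\le\varepsilon^2\le\int|p_B|^2\dd\sigma\le\frac1{|B|^2}\sum_{n,n'\in B}|\hat\sigma(n-n')|,
\end{equation}
and at least $\eta|B|^2$ pairs in $B\times B$ have their difference in $S$. Take $B=L\cap I$ for an interval $I$ with $|I|\ge1$. By \eqref{eq:S} there are at most a constant times $|B||I|^\alpha$ such pairs. Hence there is $C$ with
\begin{equation}\label{eq:nonconc}
|L\cap I|\le C|I|^\alpha\qquad\text{for all intervals with }|I|\ge1.
\end{equation}
Next take $B=L_\varepsilon(T_j)$. The differences of the pairs in question lie in $S\cap[-2T_j,2T_j]$, a set of size $\lesssim|B|$. By the Cauchy--Schwarz inequality, $a_1-a_2=a_3-a_4$ has $\gtrsim|B|^3$ solutions in $B$. Lemma~\ref{lem:bsg} gives a constant $K$ and sets $B_j\subset L_\varepsilon(T_j)$ such that $H_j=B_j-B_j$ satisfies
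\begin{equation}\label{eq:poly}
|B_j|\asymp T_j^\alpha,\qquad|lH_j|\lesssim l^KT_j^\alpha\quad\text{for all }l\ge1.
\end{equation}

\emph{Step 3: different scales interact.} After passing to a subsequence, $f_j=|p_{B_j}|^2$ converges weakly in $L^2(\sigma)$ to some $f$. By \eqref{eq:pB}, $\int f\dd\sigma\ge\varepsilon^2$, so
\[
\lim_{i\to\infty}\lim_{j\to\infty}\int f_if_j\dd\sigma=\int f^2\dd\sigma\ge4\eta .
\]
Passing to a further subsequence, we obtain $\int f_if_j\dd\sigma\ge2\eta$ for all $i<j$. Expanding as in \eqref{eq:pB}, we find at least $\eta|B_i|^2|B_j|^2$ quadruples with
\[
a,a'\in B_i,\qquad b,b'\in B_j,\qquad d:=a-a'+b-b'\in S\cap[-4T_j,4T_j].
\]
By \eqref{eq:S} and \eqref{eq:poly} there are $\lesssim|B_i||B_j|^2$ possible triples $(a',b',d)$. For one of them the equation $a+b=a'+b'+d$ thus has $\gtrsim|B_i|$ solutions. The corresponding values of $b$ are distinct and lie in an interval of length $2T_i$. So there is $c>0$ such that for all $i\le j$ we have a set
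\begin{equation}\label{eq:Bij}
B_{i,j}\subset B_j,\qquad|B_{i,j}|\ge cT_i^\alpha,\qquad\diam B_{i,j}\le2T_i,
\end{equation}
where $B_{j,j}=B_j$.

\emph{Step 4: each scale doubles the size of a sumset.} Choose integers $q,k\ge2$ with
\[
q(c/C)^{1/\alpha}>4\qquad\text{and}\qquad ck^{1-\alpha}\ge2C(4q)^\alpha .
\]
This is possible because $0<\alpha<1$. Thin out the sequence so that $cT_1^\alpha\ge2$ and $T_{i+1}\ge qkT_i$. Fix $j$ and let $d_i=\diam B_{i,j}$. Then $d_i\in H_j$ and $1\le d_i\le2T_i$. Comparing \eqref{eq:nonconc} with \eqref{eq:Bij} gives $qd_i>4T_i$. We construct sets $E_1,\dots,E_j$ with
\begin{equation}\label{eq:Ei}
E_i\subset(iqk)H_j,\qquad\diam E_i\le4T_i,\qquad|E_i|\ge2^{i-1}cT_i^\alpha .
\end{equation}
Start with $E_1=B_{1,j}-\min B_{1,j}$. Given $E_i$ with $i<j$, put
\[
E_i'=E_i+\{0,qd_i,2qd_i,\dots,(k-1)qd_i\}.
\]
These $k$ translates of $E_i$ are disjoint, and $\diam E_i'\le r:=2qkT_i$. Let $R$ be a maximal subset of $B_{i+1,j}$ whose points have mutual distances greater than $r$. Then $|R|$ intervals of length $2r$ cover $B_{i+1,j}$, so \eqref{eq:nonconc} gives
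\[
k|R|\ge\frac{k\,cT_{i+1}^\alpha}{C(4qkT_i)^\alpha}\ge2\Big(\frac{T_{i+1}}{T_i}\Big)^\alpha .
\]
The set $E_{i+1}=E_i'+(R-\min R)$ has $k|R||E_i|$ elements, and its diameter is at most $r+2T_{i+1}\le4T_{i+1}$. Each of its elements arises from one of $E_i$ by adding at most $q(k-1)+1\le qk$ elements of $H_j$. Since $0\in H_j$, this proves \eqref{eq:Ei} for $i+1$.

Finally, \eqref{eq:poly} and \eqref{eq:Ei} with $i=j$ give $2^j\lesssim(jqk)^K$. This is false for large $j$.
\end{proof}

The measure $\mu=\delta$ shows that the theorem fails for $\alpha=1$.

\subsection{Systems with sparse spectrum}

\begin{prpstn}\label{prop:sparse}
Let Assumption~\ref{ass:abs} hold, and suppose that
\begin{equation}\label{eq:count}
|\{k\mid|\omega_k|\le T\}|=O(T^\alpha)
\end{equation}
for some $0<\alpha<1$. If \eqref{eq:abs} is locally BIBO stable, then there is $q\in\C^{2m}$ such that
\begin{equation}\label{eq:cost}
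T^\alpha\inf\big\{\|x\|^2+T^{-2}\|\Af x\|^2\ \big|\ x\in\dom(\Af),\ \Gamma x=q\big\}\to\infty\qquad\text{as }T\to\infty .
\end{equation}
\end{prpstn}
\begin{proof}
We use only that $g$ is a finite measure on some interval $(-\infty,t_0)$ with $t_0>0$. Replacing $P$ by $P-\lambda$ multiplies $g$ by $e^{-\lambda t}$. We may therefore assume that $\re\ip{Px}{x}\le-\|x\|^2$ for all $x$.

\emph{Step 1: a change of ports.} Define matrix distributions $f_0,f_1$ by
\[
\begin{bmatrix}f_0\\f_1\end{bmatrix}=W^{-1}\begin{bmatrix}\delta\mathbf 1\\g\end{bmatrix}.
\]
They are the impulse responses from $u$ to $\Gamma_0x$ and $\Gamma_1x$, and they are measures on $(-\infty,t_0)$. Let $D_0,D_1$ be their masses at $0$. The matrix $\left[\begin{smallmatrix}D_0\\D_1\end{smallmatrix}\right]$ has rank $m$. So $R_0D_0+R_1D_1$ is invertible for some $R_0,R_1$, and after a small perturbation $R_0$ is invertible too. Thus the polynomial $R\mapsto\det(D_0+RD_1)$ is not identically zero. The skew-Hermitian matrices are a real form of $\C^{m\times m}$, so the polynomial is nonzero at some skew-Hermitian $R$.

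Replace $\Gamma_0$ by $\Gamma_0+R\Gamma_1$, and adjust $W$ so that $u$ and $y$ are unchanged. This preserves Assumption~\ref{ass:abs} and does not affect the assertion. It also preserves \eqref{eq:count}. Indeed, the span of the new eigenvectors with frequencies in $[-T,T]$ meets the old $\dom(A_0)$ in a subspace of codimension at most $m$. On that subspace $\|A_0x\|\le T\|x\|$, so its dimension is at most the old count. From now on $A_0$, $\omega_k$, $\gamma_k$ and $f_0$ refer to the new ports, and $D_0$ is invertible.

Let $\Zf$ be the transfer function of $\dot x=(\Af+P)x$ with input $\Gamma_0x$ and output $\Gamma_1x$. Since $A_0+P+1$ generates a contraction semigroup, $\Zf$ is holomorphic and polynomially bounded on $\C_{-1/2}$. Its impulse response $z$ is therefore tempered, with $\hat z(\omega)=\Zf(i\omega)$. By the definition of $\Zf$ we have $z*f_0=f_1$.

Choose $t_1\in(0,t_0)$ so that the total variation of $f_0$ on $(0,t_1)$ is less than $\|D_0^{-1}\|^{-1}$. A Neumann series gives a finite measure $h$ on $[0,\infty)$ that is the convolution inverse of $f_0|_{[0,t_1)}$. Then $f_0*h-\delta\mathbf 1$ is supported in $[t_1,\infty)$. Hence $z=f_1*h$ on $(-\infty,t_1)$, and $z$ is a measure there.

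\emph{Step 2: the real part of $\Zf$.} For $\omega\in\R$ and $v\in\C^m$ let $x,x'$ solve
\[
(\Af+P)x=i\omega x,\qquad\Af x'=(1+i\omega)x',\qquad\Gamma_0x=\Gamma_0x'=v.
\]
Then $x-x'\in\dom(A_0)$ and
\[
x-x'=(1+i\omega-A_0)^{-1}(1+P)x=(i\omega-A_0-P)^{-1}(1+P)x'.
\]
Both resolvents have norm at most one, so $\|x\|\asymp\|x'\|$ uniformly in $\omega$ and $v$. By \eqref{eq:green},
\[
\re\ip{\Zf(i\omega)v}{v}=\re\ip{\Af x}{x}=-\re\ip{Px}{x}\asymp\|x'\|^2 .
\]
Summing over an orthonormal basis of $\C^m$ and using \eqref{eq:modal}, we get
\begin{equation}\label{eq:poisson}
\re\tr\Zf(i\omega)\asymp\sum_k\frac{|\gamma_k|^2}{1+(\omega-\omega_k)^2}.
\end{equation}

\emph{Step 3: the vectors $\gamma_k$ are small on average.} Choose a nonzero $\chi\in C_c^\infty((-t_1,t_1))$ with $\hat\chi\ge0$. By Step 1, $\mu=\frac12\chi\cdot\tr(z+\tilde z)$ is a finite measure. Its Fourier transform is the convolution of $\hat\chi/2\pi$ with the left side of \eqref{eq:poisson}. Since $\hat\chi$ is nonnegative, nonzero and rapidly decreasing, $\hat\chi*(1+\omega^2)^{-1}\asymp(1+\omega^2)^{-1}$. Hence
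\[
\hat\mu(l)\asymp\sum_{j\in\Z}\frac{w_j}{1+(l-j)^2}\quad(l\in\Z),\qquad\text{where}\quad w_j=\sum_{\omega_k\in[j,j+1)}|\gamma_k|^2 .
\]
In particular $w_j\lesssim\hat\mu(j)\lesssim1$. By \eqref{eq:count}, only $O(T^\alpha)$ of the $w_j$ with $|j|\le T$ are nonzero. It follows that
\[
\sum_{|l|\le T}\hat\mu(l)\lesssim\sum_{|j|\le2T}w_j+T\sum_{|j|>2T}\frac{w_j}{j^2}\lesssim T^\alpha,\qquad T\ge1 .
\]
As $\hat\mu\ge0$, Theorem~\ref{thm:fourier} applies. For each $\varepsilon>0$, only $o(T^\alpha)$ of the $w_j$ with $|j|\le T$ exceed $\varepsilon$. The others contribute $\lesssim\varepsilon T^\alpha$ to the sum. Consequently
\begin{equation}\label{eq:small}
\sum_{|\omega_k|\le T}|\gamma_k|^2=o(T^\alpha).
\end{equation}

\emph{Step 4: conclusion.} Let $q=\left[\begin{smallmatrix}0\\v\end{smallmatrix}\right]$ with $|v|=1$. If $\Gamma x=q$, then $x\in\dom(A_0)$, and \eqref{eq:expand} gives
\[
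1\le\Big(\sum_k\frac{|\gamma_k|^2}{1+\omega_k^2/T^2}\Big)\big(\|x\|^2+T^{-2}\|\Af x\|^2\big).
\]
The first factor is at most $\sum_{l\ge0}4^{1-l}\sum_{|\omega_k|\le2^lT}|\gamma_k|^2$, which is $o(T^\alpha)$ by \eqref{eq:small}.
\end{proof}

\subsection{The case $N\ge2$}

\begin{thrm}\label{thm:main}
No system \eqref{eq:phs} of order $N\ge2$ that satisfies Assumption~\ref{ass:phs} is locally BIBO stable. In particular, none is BIBO stable.
\end{thrm}
\begin{proof}
By Lemma~\ref{lem:reduction} and Proposition~\ref{prop:sparse}, it suffices to show that \eqref{eq:count} holds with $\alpha=1/N$ and that \eqref{eq:cost} fails for every $q$.

Let $T\ge1$, and let $V$ be the span of the $e_k$ with $|\omega_k|\le T$. For $x\in V$ the function $v=\Ham x$ satisfies $\|v^{(N)}\|_{L^2}\le CT\|v\|_{L^2}$. Divide $[a,b]$ into $l$ equal intervals. If $\dim V>nNl$, there is a nonzero $x\in V$ such that $v,\dots,v^{(N-1)}$ vanish at the left endpoint of each interval. Poincar\'e's inequality then gives
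\[
\|v\|_{L^2}\le\Big(\frac{b-a}{l}\Big)^N\|v^{(N)}\|_{L^2}\le CT\Big(\frac{b-a}{l}\Big)^N\|v\|_{L^2}.
\]
This is impossible for $l>(b-a)(CT)^{1/N}$. Hence $\dim V\lesssim T^{1/N}$.

Now let $q\in\C^{2m}$. By Hermite interpolation there is $x\in\dom(\Af)$ such that $\Gamma x=q$ and $\Ham x$ is a polynomial. Take $\chi\in C_c^\infty(\R)$ equal to one near $0$, and put
\[
x_T(\xi)=\big[\chi(T^{1/N}(\xi-a))+\chi(T^{1/N}(b-\xi))\big]x(\xi).
\]
For large $T$ we have $(x_T)_\partial=x_\partial$, so $x_T\in\dom(\Af)$ and $\Gamma x_T=q$. Moreover
\[
\|x_T\|^2\lesssim T^{-1/N},\qquad\|\Af x_T\|^2\lesssim\|\Ham x_T\|_{H^N}^2\lesssim T^{2-1/N}.
\]
Thus the expression in \eqref{eq:cost} stays bounded.
\end{proof}

\begin{xmpl}[Damped cantilever]
Consider $\rho w_{tt}+(EIw_{\xi\xi})_{\xi\xi}+\vartheta w_t=0$ on $[0,1]$, clamped at $0$ and with zero bending moment at $1$. Let $\kappa\ge0$ and
\[
u=-(EIw_{\xi\xi})_\xi(1)+\kappa w_t(1),\qquad y=w_t(1).
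\]
This is \eqref{eq:phs} with $x=(\rho w_t,w_{\xi\xi})$, $\Ham=\diag(\rho^{-1},EI)$, $P_2=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, $P_1=0$ and $P_0=\diag(-\vartheta,0)$. The boundary form is $2\re(u\bar y)-2\kappa|y|^2$, and Assumption~\ref{ass:phs} holds. For $\kappa>0$ and $\vartheta\ge0$ the energy balance gives $\kappa\|y\|_{L^2}\le\|u\|_{L^2}$. For $\kappa>0$, $\vartheta=0$ and constant $\rho$, $EI$, the system is also exponentially stable \cite{CDKP}. By Theorem~\ref{thm:main}, no choice of $\kappa$, of $\vartheta\in L^\infty$ and of bounded, uniformly positive $\rho$ and $EI$ makes it BIBO stable. The corresponding homogeneous string with a damper is BIBO stable \cite[Sec.~3.5]{SW}.
\end{xmpl}

\section{A Weyl law for systems without interior losses}\label{sec:weyl}
In this section Assumption~\ref{ass:abs} holds with $P=0$. Energy may still be dissipated through the ports, and no growth condition is imposed on the $\omega_k$. For a bounded interval $I$ let
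\[
\mathcal N(I)=\sum_{\omega\in I}\dim\operatorname{span}\{\gamma_k\mid\omega_k=\omega\}.
\]
This counts the eigenfrequencies of $A_0$ in $I$ with multiplicity, after removing the eigenvectors in $\ker\Gamma$, which the ports do not see.

\subsection{The scattering phase}
Let $\Zf$ again be the transfer function from $\Gamma_0x$ to $\Gamma_1x$. By \eqref{eq:expand} and \eqref{eq:modal},
\begin{equation}\label{eq:Z}
\Zf(s)=\Zf(1)+\sum_k\Big(\frac1{s-i\omega_k}-\frac1{1-i\omega_k}\Big)\gamma_k\gamma_k^* .
\end{equation}
By \eqref{eq:green}, $\re\ip{\Zf(s)v}{v}=\|x\|^2\re s$ with $x$ as in \eqref{eq:modal}. Hence $\Theta=(\mathbf 1-\Zf)(\mathbf 1+\Zf)^{-1}$ is meromorphic on $\C$, holomorphic and contractive on $\overline{\C_0}$, and unitary on $i\R$. Write $\det\Theta(i\omega)=e^{-i\Phi(\omega)}$ with $\Phi$ real and continuous. The next lemma is the standard relation between phase and eigenvalue count.

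\begin{lmm}\label{lem:phase}
If $I$ has endpoints $\omega'<\omega''$, then $\big|\mathcal N(I)-\frac1{2\pi}(\Phi(\omega'')-\Phi(\omega'))\big|\le m$. Moreover, infinitely many $\gamma_k$ are nonzero.
\end{lmm}
\begin{proof}
The analytic family of unitary matrices $\Theta(i\omega)$ has an analytic orthonormal basis of eigenvectors, with eigenvalues $e^{-i\phi_l(\omega)}$ for real analytic $\phi_1,\dots,\phi_m$ \cite[Ch.~II, Thm.~1.10 and Sec.~6.2]{Ka}. Away from its poles, $-i\Zf(i\omega)$ is diagonal in this basis with entries $\tan(\phi_l/2)$. By \eqref{eq:Z}, its derivative is $\sum_k(\omega-\omega_k)^{-2}\gamma_k\gamma_k^*\ge0$. So each $\phi_l$ is either strictly increasing or a constant outside $\pi+2\pi\Z$. The poles of $\Zf$ are simple. Hence the number of $l$ with $\phi_l(\omega)\in\pi+2\pi\Z$ equals the rank of the residue $\sum_{\omega_k=\omega}\gamma_k\gamma_k^*$. Since $\Phi-\sum_l\phi_l$ is constant, the first claim follows.

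If only finitely many $\gamma_k$ were nonzero, then \eqref{eq:expand} would make $\Gamma_1$ continuous on $\dom(A_0)$ in the norm of $X$. It vanishes on the dense subspace $\ker\Gamma=\dom(\Af^*)$, so it would vanish on $\dom(A_0)$. This contradicts the surjectivity of $\Gamma$.
\end{proof}

Put $\Gamma_\pm=\Gamma_0\pm\Gamma_1$ and write $W_B\Gamma=K_+\Gamma_++K_-\Gamma_-$. Let $\Ff_\pm$ be the transfer functions from $u$ to $\Gamma_\pm x$. On a right half-plane,
\begin{equation}\label{eq:F}
\Ff_-=\Theta\Ff_+,\qquad(K_++K_-\Theta)\Ff_+=\mathbf 1 .
\end{equation}
The matrices $\left[\begin{smallmatrix}\Ff_+\\ \Ff_-\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}\mathbf 1\\ \G\end{smallmatrix}\right]$ differ by a constant invertible left factor. Thus BIBO stability is equivalent to $\Ff_\pm\in\mathcal{LM}$. Define the scalar functions
\[
\Delta=\det(K_++K_-\Theta),\qquad\beta=\frac{\det(\Theta K_+^*+K_-^*)}{\Delta}.
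\]
If $\Delta$ has no zeros on $i\R$, then the unitarity of $\Theta$ gives $\beta=\det\Theta\cdot\overline\Delta/\Delta$ there. With a continuous branch of the argument, this reads
\begin{equation}\label{eq:Psi}
\beta(i\omega)=e^{-i\Psi(\omega)},\qquad\Psi(\omega)=\Phi(\omega)+2\arg\Delta(i\omega).
\end{equation}

\subsection{The Weyl law}
We use the following theorem of Taylor \cite{Ta}. If a finite complex measure $\mu$ on $\R$ has a finite measure as convolution inverse, then there are $\tau\in\R$, $k\in\Z$ and a finite complex measure $\nu$ on $\R$ such that
\begin{equation}\label{eq:taylor}
\hat\mu(\omega)=e^{-i\tau\omega}\Big(\frac{1-i\omega}{1+i\omega}\Big)^ke^{\hat\nu(\omega)},\qquad\omega\in\R.
\end{equation}
Conversely, each factor on the right is the Fourier transform of a finite measure.

\begin{thrm}\label{thm:weyl}
Let Assumption~\ref{ass:abs} hold with $P=0$. If the system is BIBO stable, then there are $\tau>0$ and $C>0$ such that
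\[
\Big|\mathcal N(I)-\frac{\tau}{2\pi}|I|\Big|\le C\qquad\text{for every bounded interval }I\subset\R .
\]
\end{thrm}
\begin{proof}
Since $\Ff_\pm\in\mathcal{LM}$, the identities \eqref{eq:F} extend to $\overline{\C_0}$, and $1/\Delta=\det\Ff_+\in\mathcal{LM}$. So $1/\Delta$ is uniformly continuous on $\overline{\C_0}$ and converges uniformly to a constant as $\re s\to\infty$. It is also bounded away from zero, because $\Delta$ is bounded. A continuous branch of $\arg\Delta$ on $\overline{\C_0}$ is therefore bounded on some half-plane $\overline{\C_r}$, and it changes by a uniformly bounded amount along horizontal segments of length $r$. Hence $\Psi-\Phi$ is bounded.

By the Cauchy--Binet formula, $\det(\Theta K_+^*+K_-^*)$ is a linear combination with constant coefficients of the minors of $\Theta$, including the empty minor $1$. Up to sign, each of these is an $m\times m$ minor of $\left[\begin{smallmatrix}\mathbf 1\\ \Theta\end{smallmatrix}\right]$. After division by $\Delta$ it becomes the corresponding minor of $\left[\begin{smallmatrix}\mathbf 1\\ \Theta\end{smallmatrix}\right]\Ff_+=\left[\begin{smallmatrix}\Ff_+\\ \Ff_-\end{smallmatrix}\right]$. Thus $\beta$ is the Laplace transform of a finite measure $\mu$. By \eqref{eq:Psi} we have $|\hat\mu|=1$, so $\mu*\tilde\mu=\delta$. We take continuous logarithms in \eqref{eq:taylor} and absorb a constant into $\hat\nu$ to get
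\begin{equation}\label{eq:PsiTaylor}
\Psi(\omega)=\tau\omega+2k\arctan\omega+i\hat\nu(\omega).
\end{equation}
So $\Phi(\omega)-\tau\omega$ is bounded. Lemma~\ref{lem:phase} gives the estimate. It also shows that $\mathcal N$ is unbounded, whence $\tau>0$.
\end{proof}

Because the remainder is bounded, the theorem excludes more than sublinear or superlinear growth. For example, $\mathcal N([0,T])=c_1T+c_2\sqrt T+O(1)$ with $c_2\ne0$ is incompatible with BIBO stability.

\subsection{The case of one port}
For $m=1$ the argument can be reversed. Note that $\G$ is meromorphic on $\C$, as $A$ has compact resolvent.

\begin{thrm}\label{thm:trace}
Let Assumption~\ref{ass:abs} hold with $P=0$ and $m=1$, and let $(\lambda_j)$ be the poles of $\G$, repeated according to their order. The system is BIBO stable if and only if the following three conditions hold.
\begin{enumerate}
\item The boundary condition is strictly dissipative, that is, $|K_-|<|K_+|$.
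\item $\mathcal N([-T,T])=O(T)$.
\item For some $k\in\Z$, the distribution
$\displaystyle\frac1t\Big(\sum_je^{\lambda_jt}-ke^{-t}\Big)$
is a finite measure on $(0,\infty)$.
\end{enumerate}
Under \textup{(1)} and \textup{(2)}, the series in \textup{(3)} converges in the sense of distributions on $(0,\infty)$.
\end{thrm}
\begin{proof}
The inner function $\Theta$ is not constant, because $\Zf$ has poles. Assume first (1) and (2). By \eqref{eq:F},
\[
1=K_+\Ff_++K_-\Ff_-,\qquad\beta=\overline{K_-}\,\Ff_++\overline{K_+}\,\Ff_- .
\]
By (1), the pair $1,\beta$ spans the same two-dimensional space as $\Ff_+,\Ff_-$, and hence as $1,\G$. So $\G=c_0+c_1\beta$ with $c_1\ne0$. The function $\beta$ is the composition of $\Theta$ with an automorphism of the disc. It is thus a meromorphic inner function with poles $\lambda_j$, that is, a Blaschke product times $e^{-\tau_0s}$ with $\tau_0\ge0$. Taking the logarithmic derivative gives
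\[
\Psi'(\omega)=\tau_0+\sum_j2\re\frac1{i\omega-\lambda_j},
\]
where the terms of the series are positive. By (1), $\arg\Delta$ is bounded. So (2) and Lemma~\ref{lem:phase} give $\Psi(\omega)=O(|\omega|)$ as $|\omega|\to\infty$, and the series converges in the sense of tempered distributions. Consequently the inverse Fourier transform of $\Psi'$ equals $\sum_je^{\lambda_jt}$ on $(0,\infty)$. Note also that the derivative of $2k\arctan\omega+i\hat\nu(\omega)$ is the Fourier transform of $ke^{-|t|}+t\nu$.

Suppose that the system is BIBO stable. Then $\Delta=K_++K_-\Theta$ is bounded away from zero on $\C_0$. A nonconstant inner function has dense range in the unit disc, so (1) holds. Theorem~\ref{thm:weyl} gives (2). Differentiating \eqref{eq:PsiTaylor} gives $\sum_je^{\lambda_jt}=ke^{-t}+t\nu$ on $(0,\infty)$, which is (3).

Conversely, assume (1)--(3). Let $\nu_+$ be the measure in (3) and put $\nu=\nu_+-\tilde\nu_+$. Then $p(\omega)=\Psi(\omega)-2k\arctan\omega-i\hat\nu(\omega)$ is real. The inverse Fourier transform of $p'$ vanishes on $(0,\infty)$, and hence by symmetry on $(-\infty,0)$. So $p$ is a polynomial, and its growth shows that it has degree at most one. Thus $\beta(i\omega)$ has the form \eqref{eq:taylor} and is the Fourier transform of a finite measure. Since $\beta\in H^\infty(\C_0)$, that measure is supported in $[0,\infty)$. Hence $\G\in\mathcal{LM}$.
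\end{proof}

\begin{xmpl}
Take $x_t=x_\xi$ on $[0,1]$ with $u=x(1)-rx(0)$ and $y=x(0)$, where $0<r<1$. The poles are $\log r+2\pi ij$, $j\in\Z$. By Poisson summation, the distribution in (3) with $k=0$ is the finite measure $\sum_{l\ge1}l^{-1}r^l\delta(t-l)$.
\end{xmpl}

\section{Higher spatial dimensions}\label{sec:wave}
For infinite-dimensional $U$, the measure criterion is no longer necessary for BIBO stability in general \cite{AW}. We use instead a necessary condition obtained by the standard device of averaging over signs.

\begin{lmm}\label{lem:scales}
Let $U$ be a Hilbert space and let $\G$ be the transfer function of a locally BIBO stable system. Then for every $R>1$ and all large $j_0$,
\[
\sum_{j\ge j_0}\|\G(R^j)-\G(R^{j+1})\|^2<\infty .
\]
\end{lmm}
\begin{proof}
Let $c,t_0$ be as in \eqref{eq:bibo}. Take $\chi\in C_c^\infty((0,\infty))$ with $0\le\chi\le1$ and $\chi=1$ on $[t_0/2,t_0]$. The input $\chi(t)e^{s(t-t_0)}v$ gives $y(t_0)=\G_\chi(s)v$, where
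\[
\G_\chi(s)=\int_{-\infty}^{t_0}g_0(t_0-t)\frac{\mathrm d^l}{\mathrm dt^l}\big[\chi(t)e^{s(t-t_0)}\big]\dd t .
\]
With $\chi$ replaced by $1$, this integral is $\G(s)$. Hence $\|\G(s)-\G_\chi(s)\|\lesssim s^le^{-st_0/2}$ for large real $s$, and it suffices to prove the claim for $\G_\chi$. For unit vectors $v_j$ and signs $\epsilon_j$ put
\[
u(t)=\chi(t)\sum_{j=j_0}^{j_1}\epsilon_j\big(e^{R^j(t-t_0)}-e^{R^{j+1}(t-t_0)}\big)v_j .
\]
For $t\le t_0$ the differences are nonnegative and telescope, so $\|u(t)\|\le1$. Averaging $\|y(t_0)\|^2\le c^2$ over all signs gives $\sum_j\|(\G_\chi(R^j)-\G_\chi(R^{j+1}))v_j\|^2\le c^2$. The vectors $v_j$ and the index $j_1$ were arbitrary.
\end{proof}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain with outer normal $\mathbf n$, and let $\Sigma\subset\partial\Omega$ be nonempty and relatively open. Consider
\begin{equation}\label{eq:wave}
\begin{gathered}
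\rho w_{tt}=\operatorname{div}(E\nabla w)-\vartheta w_t\quad\text{in }\Omega,\\
u=\mathbf n\cdot E\nabla w+\kappa w_t,\qquad y=w_t\quad\text{on }\Sigma,
\end{gathered}
\end{equation}
with $U=L^2(\Sigma)$; see \cite{KZ} for its port-Hamiltonian form. We impose $w=0$ on a measurable set $\Sigma_D\subset\partial\Omega\setminus\Sigma$ and the homogeneous Neumann condition on the rest of the boundary. All coefficients are bounded and measurable, $\rho$ and the Hermitian matrix $E$ are uniformly positive, and $\vartheta,\kappa\ge0$.

On $V=\{w\in H^1(\Omega)\mid w|_{\Sigma_D}=0\}$ define
\[
a_s(w,\phi)=\int_\Omega\big(\ip{E\nabla w}{\nabla\phi}+(s^2\rho+s\vartheta)w\bar\phi\big)+s\int_\Sigma\kappa w\bar\phi .
\]
The transfer function of \eqref{eq:wave} is $\G(s)v=sw|_\Sigma$, where $w\in V$ solves $a_s(w,\phi)=\int_\Sigma v\bar\phi$ for all $\phi\in V$. With $\|w\|_s^2=\|\nabla w\|_{L^2}^2+|s|^2\|w\|_{L^2}^2$ we have $\re(\bar sa_s(w,w))\gtrsim\|w\|_s^2$ on $\C_1$. By the Lax--Milgram lemma, $\G$ is holomorphic and polynomially bounded there.

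\begin{thrm}\label{thm:wave}
For $d\ge2$, the system \eqref{eq:wave} with $U=L^2(\Sigma)$ is not locally BIBO stable.
\end{thrm}
\begin{proof}
For real $s\ge1$ the form $a_s$ is Hermitian. The trace inequality $\|\phi\|_{L^2(\partial\Omega)}^2\lesssim\|\phi\|_{L^2}\|\phi\|_{H^1}$ gives $a_s(\phi,\phi)\asymp\|\phi\|_s^2$. Hence
\begin{equation}\label{eq:var}
\ip{\G(s)v}{v}=s\,a_s(w,w)\asymp s\sup_{0\ne\phi\in V}\frac{\big|\int_\Sigma v\bar\phi\big|^2}{\|\phi\|_s^2}.
\end{equation}
Fix $\xi_0\in\Sigma$. For small $r$, the set $\{\xi\in\partial\Omega\mid|\xi-\xi_0|<r\}$ lies in $\Sigma$ and has surface measure $\asymp r^{d-1}$. Let $v_r$ be its indicator function, normalised in $U$. The function $\phi=\max(0,2-|\xi-\xi_0|/r)$ belongs to $V$ for small $r$. It satisfies $|\int_\Sigma v_r\phi|^2\gtrsim r^{d-1}$ and $\|\phi\|_{1/r}^2\lesssim r^{d-2}$. So \eqref{eq:var} gives
\[
\ip{\G(1/r)v_r}{v_r}\ge c_1>0 .
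\]
On the other hand, the trace maps $H^{3/4}(\Omega)$ boundedly into $H^{1/4}(\partial\Omega)$ \cite[Ch.~3]{Mc}. The latter space embeds into $L^p(\partial\Omega)$ for $\frac1p=\frac12-\frac1{4(d-1)}$. By H\"older's inequality and interpolation, every $\phi\in V$ satisfies
\[
\Big|\int_\Sigma v_r\bar\phi\Big|\lesssim r^{1/4}\|\phi\|_{L^p(\partial\Omega)}\lesssim r^{1/4}\|\phi\|_{L^2}^{1/4}\|\phi\|_{H^1}^{3/4}\lesssim(r/s)^{1/4}\|\phi\|_s .
\]
Thus $\ip{\G(s)v_r}{v_r}\le c_2(rs)^{1/2}$. Choose $R>1$ with $c_2R^{-1/2}\le c_1/2$, and take $r=R^{-j-1}$ and $s=R^j$. Then $\|\G(R^{j+1})-\G(R^j)\|\ge c_1/2$ for all large $j$, and Lemma~\ref{lem:scales} gives the claim.
\end{proof}

\section{The case $N=1$}\label{sec:first}
The first and the last conjecture in \cite[Sec.~5.1]{SW} concern systems with $N=1$ and $m=n$. They assert that BIBO stability follows from strict dissipativity of the boundary condition, and from exponential stability, respectively. Our counterexample builds a matrix product of the kind that generates the Rudin--Shapiro polynomials \cite{Ru} into the Hamiltonian.

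\begin{thrm}\label{thm:smooth}
There is a positive definite $\Ham\in C^\infty([0,1],\R^{2\times2})$ such that the system
\[
\frac{\partial x}{\partial t}=\frac{\partial}{\partial\xi}(\Ham x),\qquad u(t)=(\Ham x)(1,t),\qquad y(t)=(\Ham x)(0,t)
\]
has a strictly dissipative boundary condition and is exponentially stable, but is not BIBO stable.
\end{thrm}
\begin{proof}
The boundary form is $|u|^2-|y|^2$, so the condition $u=0$ is strictly dissipative and Assumption~\ref{ass:phs} holds. In the notation of \cite{SW} we have $M=0$. For $u=0$, classical solutions satisfy
\[
\frac{\mathrm d}{\mathrm dt}\int_0^1e^\xi x^*\Ham x\dd\xi=-|y|^2-\int_0^1e^\xi|\Ham x|^2\dd\xi .
\]
This gives exponential stability for every admissible $\Ham$.

Let $\Pi_j$ be the orthogonal projection onto the span of $(1,0)$ for odd $j$, and onto the span of $(1,1)$ for even $j$. Put $\xi_j=1-1/j$ and $\ell_j=\xi_{j+1}-\xi_j$. Take $0\le\phi\in C_c^\infty((0,1))$ with integral one, and define
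\[
\Ham(\xi)^{-1}=\mathbf 1+\sum_{j\ge1}\frac{3^{-j}}{\ell_j}\,\phi\Big(\frac{\xi-\xi_j}{\ell_j}\Big)\Pi_j .
\]
The $j$-th term has $C^k$ norm $O(3^{-j}j^{2k+2})$, so $\Ham$ is smooth on $[0,1]$.

The transfer function maps $v(1)$ to $v(0)$, where $v'=s\Ham^{-1}v$. Solving this equation on each $[\xi_j,\xi_{j+1}]$ gives
\[
e^s\G(s)=\lim_{l\to\infty}\mathbf U_1(s)\cdots\mathbf U_l(s),\qquad\mathbf U_j(s)=\Pi_{j,0}+e^{-s3^{-j}}\Pi_{j,1},
\]
where $\Pi_{j,1}=\Pi_j$ and $\Pi_{j,0}=\mathbf 1-\Pi_j$. The $l$-th product is the Laplace transform of the measure $\mu_l$ that has mass $\Pi_\epsilon=\Pi_{1,\epsilon_1}\cdots\Pi_{l,\epsilon_l}$ at $t_\epsilon=\sum_j\epsilon_j3^{-j}$ for each $\epsilon\in\{0,1\}^l$. Consecutive factors of $\Pi_\epsilon$ project onto lines at angle $\pi/4$, so $\|\Pi_\epsilon\|=2^{-(l-1)/2}$. The products $\mathbf U_1\cdots\mathbf U_l$ are unitary on $i\R$. By dominated convergence, $\mu_l$ tends to $\mu=g(\cdot+1)$ in the sense of distributions.

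Fix $l$. The intervals $I_\epsilon=[t_\epsilon,t_\epsilon+3^{-l}/2]$, $\epsilon\in\{0,1\}^l$, are disjoint. For $l'\ge l$ their union supports $\mu_{l'}$, and $\mu_{l'}(I_\epsilon)=\Pi_\epsilon$ because $\Pi_{j,0}+\Pi_{j,1}=\mathbf 1$. Choose test functions $0\le\chi_\epsilon\le1$ with disjoint supports and $\chi_\epsilon=1$ on $I_\epsilon$. Then $\mu(\chi_\epsilon)=\Pi_\epsilon$. If $\mu$ were a finite measure, its total variation would be at least $\sum_\epsilon\|\Pi_\epsilon\|=2^{(l+1)/2}$ for every $l$, which is impossible.
\end{proof}

\begin{rmrk}
\begin{enumerate}
\item The eigenvectors of $\Ham(\xi)$ cannot be chosen continuously at $\xi=1$. So the example lies outside the $C^1$-diagonalisable subclass treated by the theorems of \cite{SW}. The two conjectures are stated there without that restriction.
\item The remaining conjecture of \cite[Sec.~5.1]{SW} is true, and it supplies many BIBO stable systems with $N=1$. It concerns $(M\mathbf U(s))^k$, where $\|M\|<1$ in the Euclidean operator norm and $\mathbf U(s)=\diag(e^{-s\tau_1},\dots,e^{-s\tau_n})$ with $\tau_j>0$. Each entry of this power is a sum of at most $(k+1)^n$ distinct exponentials and is bounded by $\|M\|^k$ on $i\R$. By Parseval's identity for mean values and the Cauchy--Schwarz inequality, the moduli of its coefficients sum to at most $(k+1)^{n/2}\|M\|^k$. So the row sums of the total variations are less than one for large $k$, as conjectured.
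\end{enumerate}
\end{rmrk}

\section{Conclusion}
Among the systems satisfying Assumption~\ref{ass:phs}, BIBO stability occurs only at order one. Without interior losses, the same restriction appears abstractly as a linear Weyl law. At order one, smoothness of the Hamiltonian and exponential stability together are still not sufficient.

\subsection{Outlook}
Theorem~\ref{thm:main} does not cover unbounded damping such as Kelvin--Voigt damping, outputs that are smoother than the power-conjugate variable, or energy leaving through ports that are not observed. BIBO estimates for beams have to be sought in such modified settings. Theorem~\ref{thm:wave} concerns only the $L^2$ norm on the boundary. Finally, we do not know a counterpart of Theorem~\ref{thm:trace} for several ports. The poles cannot decide the question there, since the transfer function in Theorem~\ref{thm:smooth} is entire, like that of a pure delay.

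\end{document}
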